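# Coupled Data Uncertainty in Markov Chains: Approximation Schemes and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best and worst discounted values of an uncertain Markov chain can be computed efficiently when the uncertainty set is row-wise, meaning that the rows of the transition matrix are fixed mixtures of independently varying factors. We allow $m$ of the factors to be coupled by arbitrary convex constraints, while any number of other factors remain uncertain and independent. For positive rewards, we compute both values to relative error $\epsilon$ by solving about $\epsilon^{-(m-1)/2}$ convex programs. For fixed $m$, the omitted factor is polylogarithmic in $1/\epsilon$, the effective horizon and the range of the rewards. The row-wise model is the case $m=1$. For polyhedral sets and fixed $m$, the method is a fully polynomial approximation scheme. Under the Strong Exponential Time Hypothesis, the exponent $(m-1)/2$ cannot be lowered for any $m\ge2$. The upper bound also holds for cost-effectiveness ratios, and for convex sets in which all rows are coupled but only $m$ columns are uncertain.

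## 1 Introduction

The transition probabilities of a Markov model are usually estimated from limited data. Goh et al. (2018) proposed reporting a *certainty interval*: the range of the model's discounted value as the transition matrix varies over an uncertainty set. Their Theorem 1 reduces the computation of this interval to convex optimization when the set is row-wise. For other sets it gives only a one-sided bound, and they show that the general problem is NP-hard.

The row-wise assumption can fail because of a single constraint. One progression rate may be known to exceed another, two rows may have a joint confidence region, or two strategies under comparison may share a parameter. In such cases a small part of the model is coupled and the rest is still row-wise. This raises a quantitative question: *How does the cost of computing the certainty interval grow with the number of coupled rows?*

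### 1.1 Contributions

We consider factor models in which $m$ factors vary jointly in a compact convex set and each remaining factor varies in its own compact convex set. The numbers of states and factors, and the dimension of the coupled set, are unrestricted.

For positive rewards, Theorem 1 computes both end-points of the certainty interval to relative error $\epsilon$ with
$$(2m)^{O(m^2)}\,\Lambda^{2m}\,\epsilon^{-(m-1)/2}$$
convex programs. Here $\Lambda$ is logarithmic in $m$, $1/\epsilon$, the effective horizon and the range of the rewards. At $m=1$ the exponent of $1/\epsilon$ vanishes, and we recover the tractability of the row-wise model. For polyhedral sets each program is solved in polynomial time, so the discount factor may be exponentially close to one.

Proposition 1 gives three lower bounds for polyhedral sets. Exact evaluation is NP-hard with two coupled rows. Under the Strong Exponential Time Hypothesis (SETH), the exponent $(m-1)/2$ is optimal for every fixed $m\ge2$. Under the Exponential Time Hypothesis (ETH), the exponent of the input length must grow linearly in $m$, even for approximation within a factor of two.

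The algorithm has three ingredients. An exact convex lifting removes all independent factors and leaves a chain on $m$ states. A variational identity then confines the nonconvexity of its roughly $m^2$ transition probabilities to $m-1$ parameters, in which the error is quadratic. Finally, a small family of preconditioners keeps the constants in that error independent of the horizon.

### 1.2 Application to Comparing Two Strategies

The separate certainty intervals of two strategies may overlap even when one strategy is better for every admissible parameter value. A sharper comparison bounds the difference of their values, with shared parameters taking the same value in both models. When the models share $j$ uncertain factors, this is an instance of our problem with $m=2j$.

### 1.3 Organization of the Paper

We review related work in §2. The model and the lower bounds are in §3, and the main theorem and algorithm are in §4. We treat the comparison of strategies in §5 and conclude in §6. The Appendix contains all proofs.

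## 2 Related Literature

Iyengar (2005) and Nilim and El Ghaoui (2005) developed dynamic programming for independently varying rows. The factor model is due to Goh et al. (2018), and Goyal and Grand-Clément (2023) extended it to control. Grand-Clément et al. (2024) characterize the sets for which robust dynamic programming is exact. Those sets have the same value as their rectangular hulls. Ours generally do not (see Example 3).

For general polytopes, evaluation is strongly NP-hard (Wiesemann et al. 2013), and its threshold version is complete for the universal theory of the reals (Suilen and Pérez 2026). Li et al. (2023) give two algorithms for general convex sets. One has a global guarantee, with an iteration bound exponential in the dimension of the uncertainty. The other is efficient, but its error bound depends on how far the set is from rectangular. Kumar et al. (2025) study small $L_p$ balls. Our result has no error floor, permits any convex coupling among the $m$ factors, and is polynomial in the dimension for polytopes and fixed $m$. We know of no earlier approximation scheme for this class.

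Approximation schemes exist for quasi-concave or suitably monotone functions of a few linear forms (Goyal and Ravi 2013, Mittal and Schulz 2013). Our objective is not given in that form, because it depends on arbitrarily many uncertain rows. The use of a mesh of width $\sqrt\epsilon$ in the nonconvex directions goes back at least to Vavasis (1992), for quadratic programs.

Several of our tools are classical. The lifting combines occupation measures (Manne 1960, Fercoq et al. 2013) with censoring of a chain (Meyer 1989). Proposition 3 is a finite-dimensional form of the variational principles for nonreversible chains of Doyle (1994) and Gaudillière and Landim (2014). Proposition 4 uses an observation of Gomory and Hu (1961) on minimum cuts. The hardness of two coupled rows is close to Matsui's (1996) theorem on products of two linear functions, and our reduction adapts the tent-map expansion of the square used by Yarotsky (2017).

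**Notation**

We write $\Delta_N$ for the probability simplex in $\mathbb R^N$, $e$ for the vector of ones, $I$ for the identity matrix and $'$ for transposition. Vector inequalities are component-wise. Unmarked norms are Euclidean or spectral.

## 3 Model

A chain on $N$ states has transition matrix $P$, initial distribution $\pi_0$, discount factor $\alpha\in(0,1)$ and rewards $r$. Its net present value is
$$f(P)=\pi_0'(I-\alpha P)^{-1}r .$$
Given a second reward vector $s$, we study the more general cost-effectiveness ratio
$$g(P)=\frac{\pi_0'(I-\alpha P)^{-1}r}{\pi_0'(I-\alpha P)^{-1}s}. \tag{1}$$
Taking $s=(1-\alpha)e$ gives $g=f$. We write $\underline f,\overline f$ and $\underline g,\overline g$ for the minima and maxima over the uncertainty set $\mathcal P$.

We assume that $r$ and $s$ are strictly positive, and let $\kappa\ge1$ be the least number such that all their entries lie in $[1/\kappa,\kappa]$. For $f$, other rewards can be handled by a shift. For example, if $\|r\|_\infty\le1$, then adding $2e$ turns relative error $\epsilon$ into additive error at most $3\epsilon/(1-\alpha)$.

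### 3.1 Structure of Uncertainty Sets

**Assumption 1 ($m$ coupled factors).** *There are vectors $u_1,\dots,u_K\ge0$ with $\sum_k u_k=e$, an integer $1\le m\le K$, and nonempty compact convex sets $\mathcal C\subseteq(\Delta_N)^m$ and $\mathcal Z_l\subseteq\Delta_N$ for $l>m$, such that*
$$\mathcal P=\Big\{\sum_{k=1}^K u_kz_k' \;:\; (z_1,\dots,z_m)\in\mathcal C,\ \ z_l\in\mathcal Z_l\text{ for }l>m\Big\}.$$

We call $Z=(z_1,\dots,z_K)$ *admissible* if it satisfies these constraints, and write $P(Z)$ for its matrix. The case $m=1$ is the row-wise structure of Goh et al. (2018). At the other extreme, every compact convex set of transition matrices satisfies Assumption 1 with $m=K=N$.

An instance is *polyhedral* if its data are rational and each of the sets $\mathcal C$ and $\mathcal Z_l$ is given as a projection of a bounded polyhedron described by linear inequalities. We denote its binary encoding length by $L$.

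**Example 1 (Ordered Rates).** Suppose that every row has interval uncertainty and that we also know $P_{13}\le P_{23}$. Then Assumption 1 holds with $m=2$.

**Example 2 (Joint Confidence Regions).** Suppose that $m$ rows are estimated from one study and share a confidence ellipsoid, while the other rows have separate confidence sets. The coupled set can have dimension $m(N-1)$.

**Example 3 (Failure of the Row-wise Bound).** The chain starts in state 1 or state 2 with equal probability. These states lead to a one-time unit reward with probabilities $w$ and $1-w$, where $w\in[0,1]$ is uncertain, and there is no other reward. Then $\underline f=\alpha/2$. The bound in Theorem 1 of Goh et al. (2018) optimizes the two rows separately and equals zero. After a small positive shift of the rewards, the ratio of the two quantities is still arbitrarily large.

### 3.2 Complexity Analysis

We use two standard consequences of the hypotheses of Impagliazzo and Paturi (2001); see Cygan et al. (2015, Chapter 14). Under SETH, there is no $c<1$ for which satisfiability of CNF formulas with $\nu$ variables can be decided in time $2^{c\nu}$ times a polynomial in the formula size. Under ETH, Multicolored Clique with $k$ classes of size $\nu$ cannot be decided in time $F(k)\nu^{o(k)}$ for any computable $F$.

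An *$\epsilon$-approximation* of $\underline f$ is a number in $[\underline f,(1+\epsilon)\underline f]$.

**Proposition 1.** *Fix a rational $\alpha\in(0,1)$. Consider polyhedral instances with positive rewards in which $m$ rows are coupled and all other rows are known.*

*(a) For $m=2$, deciding whether $\underline f$ is at most a given rational number is NP-hard.*

*(b) Under SETH, for each fixed $m\ge2$ and $0\le\rho<(m-1)/2$, no algorithm computes an $\epsilon$-approximation in time $L^{O(1)}\epsilon^{-\rho}$.*

*(c) Under ETH, no algorithm computes a $1$-approximation in time $F(m)L^{o(m)}$ for a computable $F$.*

## 4 Analysis

To *solve a program to accuracy $\eta$* means to return a feasible point whose objective is within $\eta$ of the minimum, or to report correctly that the program is infeasible.

**Theorem 1.** *Suppose that Assumption 1 holds and $r,s>0$. For $\epsilon\in(0,1)$, let*
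$$\Lambda=\log_2\frac{2m\kappa}{(1-\alpha)\epsilon}.$$
*Then matrices $P_-,P_+\in\mathcal P$ with*
$$g(P_-)\le(1+\epsilon)\,\underline g,\qquad g(P_+)\ge\overline g/(1+\epsilon)$$
*can be found by solving at most*
$$(2m)^{O(m^2)}\,\Lambda^{2m}\,\epsilon^{-(m-1)/2} \tag{2}$$
*convex programs in $O(mKN)$ variables to accuracy $\epsilon/48$. If $\mathcal C$ and the $\mathcal Z_l$ have semidefinite representations, these are semidefinite programs of polynomial size. For polyhedral instances and rational $\epsilon$, the running time is at most (2) times a polynomial in $L$ and $\log(1/\epsilon)$ whose degree does not depend on $m$.*

In particular, $[\,g(P_-)/(1+\epsilon),\ (1+\epsilon)g(P_+)\,]$ contains the certainty interval. Since $\Lambda=O(L+\log(1/\epsilon))$, for fixed $m$ the polyhedral algorithm runs in time $L^{O(m)}\epsilon^{-\rho}$ for every $\rho>(m-1)/2$. Proposition 1 matches both exponents, that of $L$ up to a constant factor.

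Exchanging $r$ and $s$ turns maximization into minimization, so we describe only the latter.

### 4.1 Reduction to a Chain on $m$ States

Set $\delta=\epsilon/12$ and $\xi=\delta(1-\alpha)/(2\kappa^2)$. We replace discounting by restarts from $\pi_0$, and add a small probability of using each coupled factor:
$$\tilde P(Z)=(1-\xi)\big[\alpha P(Z)+(1-\alpha)e\pi_0'\big]+\frac{\xi}{m}\sum_{k=1}^m ez_k'. \tag{3}$$
The restart counts as an independent factor $z_0=\pi_0$, with $\mathcal Z_0=\{\pi_0\}$. Let $J=\{0,m+1,\dots,K\}$. Then $\tilde P(Z)=\sum_{k=0}^K\tilde u_kz_k'$, where
$$\tilde u_0=(1-\xi)(1-\alpha)e,\qquad \tilde u_k=(1-\xi)\alpha u_k+\tfrac{\xi}{m}e\ \ (1\le k\le m),\qquad \tilde u_l=(1-\xi)\alpha u_l\ \ (l>m).$$

An *excursion* runs from one use of a coupled factor to the next. Let $y_k$ record the expected visits to each state during an excursion started by factor $k$, and let $x_{kl}$ record the part of these visits that is generated by factor $l\in J$. Define $\mathcal Y$ as the set of tuples $Y=(z_k,y_k,x_{kl})_{1\le k\le m,\ l\in J}$ satisfying
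$$(z_1,\dots,z_m)\in\mathcal C,\qquad y_k\ge0,\qquad y_k=z_k+\sum_{l\in J}x_{kl},\qquad x_{kl}\in(\tilde u_l'y_k)\,\mathcal Z_l. \tag{4}$$
These constraints let an independent factor take different values in different excursions. This freedom makes $\mathcal Y$ convex, and we show that it does not change the attainable values.

For $1\le k,j\le m$, define the linear functions
$$A_{kj}=\tilde u_j'y_k,\qquad b_k=r'y_k,\qquad t_k=s'y_k .$$

**Proposition 2.** *Let $\lambda=\lceil\log_2(m\kappa/\xi)\rceil$, so that $\lambda=O(\Lambda)$.*

*(a) For admissible $Z$, the matrix $\tilde P(Z)$ has a unique stationary distribution $\tilde d$. The ratio $\tilde g(Z)=\tilde d'r/\tilde d's$ is within a factor $(1+\delta)/(1-\delta)$ of $g(P(Z))$.*

*(b) The set $\mathcal Y$ is nonempty, compact and convex. On $\mathcal Y$, the matrix $A$ is stochastic and all entries of $A$, $b$ and $t$ lie in $[2^{-\lambda},2^\lambda]$.*

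*(c) Let $\mu$ be the stationary vector of $A$ normalized by $\mu_m=1$, and put $G(Y)=\mu'b/\mu't$. Then $G$ and $\tilde g$ have the same set of values. From any $Y\in\mathcal Y$ one can compute an admissible $Z$ with $\tilde g(Z)=G(Y)$.*

### 4.2 A Family of Convex Programs

Put $n=m-1$. A bar denotes the first $n$ entries of a vector. Let $B$ be the leading $n\times n$ block of $I-A$, and let $a=(A_{m1},\dots,A_{mn})'$. The matrix $B$ is strictly diagonally dominant, and stationarity gives $\bar\mu'=a'B^{-1}$. The nonconvexity of $G$ thus comes from one matrix inverse, which the next identity handles.

**Proposition 3.** *Let $M\in\mathbb R^{n\times n}$ have a positive definite symmetric part $S=(M+M')/2$. For $p,q,\theta\in\mathbb R^n$, put $w=p+q-M\theta$ and $\theta^*=M^{-1}q-(M')^{-1}p$. Then*
$$p'\theta+\tfrac14w'S^{-1}w=p'M^{-1}q+\tfrac14(\theta-\theta^*)'M'S^{-1}M(\theta-\theta^*). \tag{5}$$

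For fixed $\theta$, the left side is jointly convex in $(M,p,q)$. It bounds $p'M^{-1}q$ from above, with an error quadratic in $\theta-\theta^*$. To use (5), we first need to bring $B$ close to the identity, although $B$ may be very badly conditioned.

Let $\mathcal D$ be the set of powers of two in $[2^{-2\lambda},2^{2\lambda}]$. For $n\ge1$, let $\mathcal H$ consist of all pairs $(D,H)$ of $n\times n$ matrices built as follows.

1. The matrix $D$ is diagonal with diagonal entries in $\mathcal D$.
2. Choose a list of $n$ elements of $\mathcal D$. For $i\le n$, $j\le m$ and $j\ne i$, let $\hat F_{ij}$ be an element of the list multiplied by $k_{ij}/(6n^3)$, where $k_{ij}\in\{1,\dots,12n^3\}$.
3. Set $H_{ii}=\sum_{j\le m,\,j\ne i}\hat F_{ij}$, and $H_{ij}=-\hat F_{ij}$ for distinct $i,j\le n$.

Each $H$ is strictly diagonally dominant and hence invertible. Also, $|\mathcal H|\le(4\lambda+1)^{2n}(12n^4)^{n^2}$.

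**Proposition 4.** *For every $Y\in\mathcal Y$ there is a pair $(D,H)\in\mathcal H$ such that $D_{ii}\le\mu_i<2D_{ii}$ for all $i\le n$, and $M=DBH^{-1}$ satisfies*
$$|M_{ij}-I_{ij}|\le\frac1{2n}\qquad\text{for all }i,j\le n. \tag{6}$$

Let $\Theta$ be the grid in $[-10,10]^n$ consisting of integer multiples of $1/\lceil\sqrt{n/\delta}\rceil$. Given a threshold $\gamma>0$ and a choice of $(D,H)\in\mathcal H$, $\sigma\in\mathcal D$ and $\theta\in\Theta$, define
$$c=\frac{b/\gamma-t}{\sigma},\qquad M=DBH^{-1},\qquad p=(H')^{-1}a,\qquad q=D\bar c .$$
These are all affine in $Y$. With $S$ and $w$ as in Proposition 3, consider
$$\min\Big\{\Phi(Y):=c_m+p'\theta+\tfrac14w'S^{-1}w\ :\ Y\in\mathcal Y\text{ satisfies (6)}\Big\}. \tag{7}$$
Constraint (6) is linear and gives $S\succeq I/2$, so (7) is a convex program. When $m=1$, we omit $D$, $H$, $\theta$ and (6), and the objective is $\Phi=c_1$.

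**Proposition 5.** *If $Y$ is feasible in a program (7) and $\Phi(Y)<0$, then $G(Y)<\gamma$. Conversely, if $\min_{\mathcal Y}G\le(1-\delta)\gamma$, then some program (7) has optimal value at most $-\delta/2$.*

This gives the following algorithm.

**Algorithm 1** Bisection for $m$ Coupled Factors

1. Set $\gamma_-=2^{-2\lambda}$ and $\gamma_+=2^{2\lambda}$, and store any $Y\in\mathcal Y$.
2. While $\gamma_+-\gamma_->\delta2^{-2\lambda}$:
   - Set $\gamma=(\gamma_-+\gamma_+)/2$, and solve every program (7) to accuracy $\delta/4$.
   - If some returned point has $\Phi<0$, store that point and set $\gamma_+=\gamma$. Otherwise set $\gamma_-=\gamma$.
3. Recover $Z$ from the stored point by Proposition 2(c), and return $P(Z)$.

### 4.3 Generalizations

The method also applies when all rows are coupled, provided that the uncertain transitions lead into only $m$ known distributions.

**Corollary 1.** *Fix a matrix $P_0\ge0$ and distributions $z_1,\dots,z_m\in\Delta_N$. Let $\mathcal V$ be a nonempty compact convex set of nonnegative matrices $V=[v_1,\dots,v_m]$ with $Ve=e-P_0e$. For $r,s>0$, the conclusions of Theorem 1 hold for*
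$$\mathcal P=\Big\{P_0+\sum_{k=1}^m v_kz_k':V\in\mathcal V\Big\},$$
*with $K=m$ and with $\mathcal V$ in place of $\mathcal C$ and the $\mathcal Z_l$.*

Taking the $z_k$ to be point masses covers every compact convex set whose matrices agree outside $m$ columns. We do not claim that the exponent is optimal for this class.

## 5 Application: Comparing Two Strategies

Consider two chains on the same states, with the same discount factor, each with its own mixing weights, initial distribution and rewards. They share $j\ge1$ factors, which vary jointly in a compact convex set. Every other factor belongs to only one chain and varies independently in a compact convex set. Let $f_1$ and $f_2$ be the two net present values.

**Corollary 2.** *If all rewards lie in $[-1,1]$, then the minimum and maximum of $f_1-f_2$ can be computed to additive error $6\epsilon/(1-\alpha)$ by applying Theorem 1 with $m=2j$.*

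Hence, for polyhedral data and fixed $j$, one can certify that a strategy is better for every admissible parameter value, in time polynomial in $L$ and in the reciprocal of the smallest margin, measured on the scale $1/(1-\alpha)$.

## 6 Conclusion

The tractability of row-wise uncertainty is the first case of a graded result. For polyhedral sets and positive rewards, each additional coupled factor raises the exponent of $1/\epsilon$ by one half, and under SETH this increase is unavoidable. The independent factors, however many there are, do not affect that exponent.

These are complexity results, and we report no numerical experiments. The factor $(2m)^{O(m^2)}$ is large, and we have not tried to reduce it. The bound is also weak when many rows are coupled and many columns are uncertain, as happens when one test characteristic is shared across all ages of a screening model.

## Appendix: Proofs

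**Proof of Proposition 1.** We prove (a) and (b) with one reduction, in three steps, and then prove (c).

*Step 1: A polytope.* Let $n=m-1$ and take a CNF formula. After adding fewer than $n$ unused variables, it has $\nu=nT$ variables, which we divide into $n$ groups of size $T$. By removing tautologies and propagating unit clauses, we may assume that each clause has between $2$ and $\nu$ literals.

For each group, introduce $x_1,\dots,x_T\in[0,1]$, $w_0,\dots,w_T\in[0,1]$ and $v_1^\pm,\dots,v_T^\pm$. Require $w_T=1/2$ and, for $i=1,\dots,T$,
$$v_i^++v_i^-=w_i,\qquad v_i^+-v_i^-=2w_{i-1}-1,$$
$$v_i^+\ge2^{i-T-1}x_i,\qquad v_i^-\ge2^{i-T-1}(1-x_i).$$
Also require the literal values of each clause to sum to at least one, where a literal has value $x_i$ or $1-x_i$. This polytope is nonempty: take all $x_i=w_i=1/2$ and all $v_i^\pm=1/4$.

Within a group we have $4v_i^+v_i^-=w_i^2-4w_{i-1}^2+4w_{i-1}-1$. Multiplying by $4^{-i}$ and summing gives
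$$\sum_{i=1}^T4^{1-i}v_i^+v_i^-=w_0(1-w_0)+\ell,\qquad \ell:=4^{-T-1}-\frac14+\sum_{i=2}^T4^{-i}(4w_{i-1}-1). \tag{8}$$
The function $\ell$ is affine, and $|\ell|\le1/3$ on the polytope. Let $\Psi\ge0$ be the sum of the left side of (8) over all groups.

*Step 2: The gap.* Suppose that $x$ is a satisfying assignment. In each group, work down from $w_T=1/2$. If $x_i=1$, set $w_{i-1}=(1+w_i)/2$ and $(v_i^+,v_i^-)=(w_i,0)$. If $x_i=0$, set $w_{i-1}=(1-w_i)/2$ and $(v_i^+,v_i^-)=(0,w_i)$. By induction, $2^{i-T-1}\le w_i\le1-2^{i-T-1}$. The point is therefore feasible, and it has $\Psi=0$.

Suppose instead that the formula is unsatisfiable, and take any feasible point. Rounding $x$ to a nearest binary vector violates some clause. All literals of that clause have value at most $1/2$, and one has value at least $1/\nu$. The variable $x_i$ of that literal satisfies $x_i(1-x_i)\ge1/(2\nu)$. Hence
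$$\Psi\ge4^{1-i}v_i^+v_i^-\ge4^{-T}x_i(1-x_i)\ge\frac{4^{-T}}{2\nu}.$$

*Step 3: The chain.* Write $w^j$ and $\ell^j$ for $w_0$ and $\ell$ in group $j$. The states are $1,\dots,n$, a start state, a delay state, a goal and an absorbing sink. The transitions are as follows.

- The start state moves to $j$ with probability $w^j/(2n)$, and to the delay state with probability $\sum_j(\ell^j+1/2)/(2n)$.
- State $j$ moves to the goal with probability $1-w^j$.
- The delay state moves to the goal with probability one.
- All remaining probability, including that from the goal, goes to the sink.

Only $n+1=m$ rows are uncertain, and they are affine in the variables of the polytope. Give the goal reward $2$ and all other states reward $1$. The goal can be visited only at time 2, so (8) gives
$$f=\frac1{1-\alpha}+\frac{\alpha^2}{4}+\frac{\alpha^2}{2n}\Psi .$$
Thus $\underline f\le1/(1-\alpha)+\alpha^2/4$ exactly when the formula is satisfiable. Taking $m=2$ proves (a).

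By Step 2, an $\epsilon$-approximation decides satisfiability for $\epsilon=c_\alpha4^{-T}/(n\nu)$, where $c_\alpha>0$ depends only on $\alpha$. The length $L$ is polynomial in the formula size. An algorithm as in (b) would therefore decide satisfiability in time $2^{2\rho\nu/n}$ times a polynomial. Since $2\rho/n<1$, this contradicts SETH.

*Part (c).* Take a Multicolored Clique instance with $k$ classes, each indexed by $\{1,\dots,\nu\}$ with $\nu\ge2$. Introduce $x_j\in\Delta_\nu$ for each class $j$. Require $x_{ja}+x_{ib}\le1$ whenever $i\ne j$ and vertex $a$ of class $j$ is not adjacent to vertex $b$ of class $i$. The uniform distributions are feasible. Define
$$w_{2j-1}=\sum_a16^{a-\nu}x_{ja},\qquad w_{2j}=\sum_a16^{-a}x_{ja},$$
which lie in $(0,1]$. The product
$$16^\nu w_{2j-1}w_{2j}=\sum_{a,b}16^{a-b}x_{ja}x_{jb}$$
is at least one by the Cauchy–Schwarz inequality, and equals one if $x_j$ is a point mass. If $\max_ax_{ja}\le1/2$, it is at least
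$$16\sum_{a>b}x_{ja}x_{jb}=8(1-\|x_j\|^2)\ge4 .$$
If there is no clique, then some $x_j$ must have all entries at most $1/2$, since otherwise the vertices of weight above $1/2$ would form one.

Start a chain in state 1. For $i\le m:=2k$, let state $i$ move to $i+1$ with probability $w_i$, and otherwise to an absorbing sink. State $m+1$ pays one unit and moves to the sink. The value is $\alpha^m\prod_iw_i$. With $\tau=\alpha^m16^{-k\nu}$, its minimum is $\tau$ if there is a clique and at least $4\tau$ otherwise.

Adding $(1-\alpha)\tau/4$ to all rewards makes them positive and changes these values to $5\tau/4$ and at least $17\tau/4$. A $1$-approximation distinguishes the two cases. Since $L$ is polynomial in $k$ and $\nu$, part (c) follows. $\square$

**Proof of Proposition 2.** *(a)* Write $P=P(Z)$ and $z^\circ=\frac1m\sum_{k=1}^m z_k$. A stationary distribution of $\tilde P(Z)$ solves
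$$\tilde d'\big(I-(1-\xi)\alpha P\big)=(1-\xi)(1-\alpha)\pi_0'+\xi (z^\circ)',$$
so it is unique. Let $d'=(1-\alpha)\pi_0'(I-\alpha P)^{-1}$. Then $g(P)=d'r/d's$, and
$$(\tilde d-d)'(I-\alpha P)=\xi\big[(z^\circ)'-\alpha\tilde d'P-(1-\alpha)\pi_0'\big].$$
The bracket is a difference of two distributions. Hence $\|\tilde d-d\|_1\le2\xi/(1-\alpha)=\delta/\kappa^2$. It follows that $|\tilde d'r-d'r|\le\delta/\kappa\le\delta\,d'r$, and the same bound holds for $s$.

*(b)* Each set $\{(x,\omega):\omega\ge0,\ x\in\omega\mathcal Z_l\}$ is a closed convex cone, so $\mathcal Y$ is closed and convex. Summing the coordinates in (4) gives $e'y_k=1+\sum_{l\in J}\tilde u_l'y_k$. Since $\sum_{k=0}^K\tilde u_k=e$, this says that $\sum_{j=1}^mA_{kj}=1$.

For $1\le j\le m$ we have $\tilde u_j\ge(\xi/m)e$. Therefore $1\le e'y_k\le1/\xi$, so that $\mathcal Y$ is bounded, $A_{kj}\ge\xi/m$, and $b_k,t_k\in[1/\kappa,\kappa/\xi]$. Nonemptiness follows from the construction at the end of (c).

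*(c)* Given $Y\in\mathcal Y$, let $y=\sum_k\mu_ky_k$. By convexity, for each $l\in J$ there is a $z_l\in\mathcal Z_l$ with
$$\sum_{k=1}^m\mu_kx_{kl}=(\tilde u_l'y)\,z_l. \tag{9}$$
It is obtained by division if $\tilde u_l'y>0$, and is arbitrary otherwise. Together with $z_1,\dots,z_m$, these vectors define an admissible $Z$.

For $1\le j\le m$ we have $\tilde u_j'y=\sum_k\mu_kA_{kj}=\mu_j$. Thus (4) and (9) give
$$y=\sum_{j=1}^m\mu_jz_j+\sum_{l\in J}(\tilde u_l'y)z_l=\tilde P(Z)'y .$$
So $y$ is a positive multiple of $\tilde d$, and $\tilde g(Z)=r'y/s'y=G(Y)$.

Conversely, let $Z$ be admissible and put $W=\sum_{l\in J}\tilde u_lz_l'$. The row sums of $W$ are at most $1-\xi$. The vectors $y_k=(I-W')^{-1}z_k$ and $x_{kl}=(\tilde u_l'y_k)z_l$ satisfy (4), and (9) holds with the given $z_l$. The preceding calculation again gives $G(Y)=\tilde g(Z)$. $\square$

**Proof of Proposition 3.** The matrix $M$ is invertible because $S$ is positive definite. Put $v=(M')^{-1}p$ and $\zeta=\theta-\theta^*$. Then $p+q-M\theta^*=M'v+Mv=2Sv$, so $w=2Sv-M\zeta$. Using $v'M=p'$ and $v'Sv=v'Mv=p'v$, we obtain
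$$\tfrac14w'S^{-1}w=p'v-p'\zeta+\tfrac14\zeta'M'S^{-1}M\zeta .$$
Adding $p'\theta=p'M^{-1}q-p'v+p'\zeta$ gives (5). $\square$

**Proof of Proposition 4.** We define cut values, bound the inverse of $B$ in terms of them, and then round.

*Step 1: Cuts.* For distinct $i,j\le m$, let $F_{ij}=\mu_iA_{ij}$, and set $F_{ii}=0$. By stationarity, inflow equals outflow at every state. The cut value $\varphi(X)=\sum_{i\in X,\,j\notin X}F_{ij}$ is therefore the same for $X$ and its complement. Define
$$\beta_{ij}=\min\{\varphi(X):i\in X,\ j\notin X\}.$$
Then $\beta_{ij}=\beta_{ji}\ge F_{ij}$, and $\beta_{ij}\ge\min\{\beta_{ik},\beta_{kj}\}$ for distinct $i,j,k$.

Take a maximum-weight spanning tree for the weights $\beta$. The last inequality shows that $\beta_{ij}$ is at least the smallest weight on the tree path from $i$ to $j$. Maximality of the tree gives the reverse inequality. So the $\beta_{ij}$ take at most $n$ distinct values.

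The entries of $A$ are at least $2^{-\lambda}$, and hence so are its stationary probabilities. It follows that $\mu_i\ge2^{-\lambda}$ and $\sum_i\mu_i\le2^\lambda$. Thus every $\mu_i$ and $\beta_{ij}$ lies in $[2^{-2\lambda},2^{2\lambda}]$. Round these numbers down to powers of two, obtaining $D_{ii}$ and $\hat\beta_{ij}$ in $\mathcal D$.

*Step 2: A bound on the inverse.* Fix $k\le n$. Let $\bar h$ be column $k$ of $(DB)^{-1}$, and extend it by $h_m=0$. We claim that
$$\beta_{ij}\,|h_i-h_j|\le2n\qquad\text{for all }i\ne j. \tag{10}$$

Put $\chi_i=\sum_jF_{ij}(h_i-h_j)$. For $i\le n$ this equals $\mu_i(B\bar h)_i$, which is zero unless $i=k$, and $\chi_k=\mu_k/D_{kk}\in[1,2)$. Flow conservation gives $\sum_{i\le m}\chi_i=0$, so $\chi_m=-\chi_k$. Hence $\sum_{i\in X}\chi_i\le2$ for every set $X$.

Let $h^-<h^+$ be consecutive distinct values of $h$, and let $X=\{i:h_i\ge h^+\}$. Replacing the outflow of each $i\in X$ by its inflow and cancelling the terms internal to $X$ gives
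$$2\ge\sum_{i\in X}\chi_i=\sum_{i\in X,\,j\notin X}F_{ji}h_i-\sum_{i\in X,\,j\notin X}F_{ij}h_j\ge\varphi(X)(h^+-h^-).$$
There are at most $n$ such gaps between $h_i$ and $h_j$. Each corresponding cut separates $i$ from $j$, and so has value at least $\beta_{ij}$. This proves (10).

*Step 3: Rounding.* Let $\eta=1/(6n^3)$. For $i\le n$ and $j\ne i$, let $\hat F_{ij}$ be $D_{ii}A_{ij}$ rounded up to an integer multiple of $\eta\hat\beta_{ij}$. Since $0<D_{ii}A_{ij}\le\beta_{ij}<2\hat\beta_{ij}$, that integer lies between $1$ and $12n^3$. The resulting pair $(D,H)$ therefore belongs to $\mathcal H$.

Let $E=(H-DB)(DB)^{-1}$. With $h$ associated with column $k$ as in Step 2, (10) gives
$$|E_{ik}|=\Big|\sum_{j\le m,\,j\ne i}(\hat F_{ij}-D_{ii}A_{ij})(h_i-h_j)\Big|\le2n^2\eta=\frac1{3n}.$$
Since $H=(I+E)DB$, we have $M=(I+E)^{-1}$. By the Neumann series, each entry of $M-I$ has absolute value at most $\sum_{j\ge1}n^{j-1}(3n)^{-j}=1/(2n)$. $\square$

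**Proof of Proposition 5.** Constraint (6) implies $\|M-I\|\le1/2$. Therefore
$$S\succeq I/2,\qquad\|M\|\le3/2,\qquad\|M^{-1}\|\le2 .$$
The definitions give $p'M^{-1}q=a'B^{-1}\bar c=\bar\mu'\bar c$. By Proposition 3, every feasible $Y$ satisfies
$$\mu'c\ \le\ \Phi(Y)\ \le\ \mu'c+\tfrac98\|\theta-\theta^*\|^2. \tag{11}$$
When $m=1$, this holds trivially with no error term. Moreover,
$$\mu'c=\frac{\mu't}{\sigma}\Big(\frac{G(Y)}{\gamma}-1\Big). \tag{12}$$
The first claim follows from (11) and (12).

For the second claim, take $Y$ with $G(Y)\le(1-\delta)\gamma$, and choose $(D,H)$ by Proposition 4. Since $\mu't\in[2^{-\lambda},2^{2\lambda}]$, there is a $\sigma\in\mathcal D$ with $\sigma\le\mu't<2\sigma$. Then (12) gives $\mu'c\le-\delta$, which finishes the case $m=1$.

For $m\ge2$, we also have
$$\|q\|_1\le\frac{\mu'b/\gamma+\mu't}{\sigma}\le4,\qquad (M')^{-1}p=D^{-1}\bar\mu\in[1,2)^n .$$
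Hence $\|\theta^*\|_\infty\le\|M^{-1}\|\,\|q\|+2\le10$. The nearest point $\theta\in\Theta$ satisfies $\|\theta-\theta^*\|^2\le\delta/4$. By (11), $\Phi(Y)\le-\delta+9\delta/32\le-\delta/2$. $\square$

**Proof of Theorem 1.** We verify the accuracy, the number of programs and the cost of each program.

*Accuracy.* Algorithm 1 maintains two invariants: the stored point has $G(Y)\le\gamma_+$, and $\min G\ge(1-\delta)\gamma_-$. They hold initially because $G$ takes values in $[2^{-2\lambda},2^{2\lambda}]$.

The first claim of Proposition 5 preserves the first invariant. If $\min G\le(1-\delta)\gamma$, the second claim shows that some returned point has $\Phi\le-\delta/4<0$. So $\gamma_-$ is raised to $\gamma$ only when $\min G>(1-\delta)\gamma$, which preserves the second invariant.

At termination $\gamma_+\le(1+\delta)\gamma_-$, and so $G(Y)\le\frac{1+\delta}{1-\delta}\min G$. Applying Proposition 2(c), and then Proposition 2(a) twice, shows that the returned matrix satisfies
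$$g(P_-)\le\Big(\frac{1+\delta}{1-\delta}\Big)^3\underline g\le\exp(6\epsilon/11)\,\underline g\le(1+\epsilon)\,\underline g .$$
Exchanging $r$ and $s$ gives $P_+$.

*Number of programs.* There are $O(\lambda+\log(1/\delta))=O(\Lambda)$ bisection steps. For $n\ge1$, each step solves
$$|\mathcal H|\,|\mathcal D|\,|\Theta|\le(4\lambda+1)^{2n+1}(12n^4)^{n^2}\big(41\sqrt{n/\delta}\big)^n$$
programs. For $n=0$ it solves $4\lambda+1$ programs. This gives (2), which also absorbs the feasibility problems used to find initial points.

*Cost of each program.* The tuple $Y$ has $O(mKN)$ entries. The condition $x\in\omega\mathcal Z_l$ is represented by multiplying the constant terms in a linear or semidefinite description of $\mathcal Z_l$ by $\omega\ge0$. This is exact at $\omega=0$, because a nonempty compact set has no nonzero recession direction. The epigraph condition $w'S^{-1}w\le\tau$ is equivalent to
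$$\begin{pmatrix}S&w\\w'&\tau\end{pmatrix}\succeq0 .$$
This proves the statement about semidefinite programs.

For polyhedral instances we use the following form of the ellipsoid method, applied within the affine hull of the feasible set (Grötschel et al. 1988, Ben-Tal and Nemirovski 2001). Suppose that a convex function on a rational polytope has values and gradients that are computable in polynomial time and bounded by $2^{\mathrm{poly}}$. Then it can be minimized to accuracy $\eta$ in time polynomial in the encoding length and $\log(1/\eta)$.

The feasible set of (7), including auxiliary variables, is a rational polytope. All coefficients, including those of $H^{-1}$ and $\gamma$, have length polynomial in $L$ and $\log(1/\epsilon)$, uniformly in $m\le L$. On this polytope $S\succeq I/2$, so $\Phi$ and its gradient are bounded as required and can be evaluated by rational linear algebra. Recovering $Z$ requires one linear system for $\mu$ and the divisions in (9). $\square$

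**Proof of Corollary 1.** Define $\tilde P$ by (3), with $P=P_0+\sum_kv_kz_k'$ in place of $P(Z)$. Then $\tilde P=W+\sum_k\tilde v_kz_k'$, where
$$W=(1-\xi)\big[\alpha P_0+(1-\alpha)e\pi_0'\big],\qquad\tilde v_k=(1-\xi)\alpha v_k+\tfrac{\xi}{m}e .$$
The matrix $W$ is fixed and has row sums at most $1-\xi$. Put $y_k=(I-W')^{-1}z_k$, $A_{kj}=\tilde v_j'y_k$, $b_k=r'y_k$ and $t_k=s'y_k$. Then $A$ is affine in $V$, while $b$ and $t$ are constant.

Since $\sum_j\tilde v_j=(I-W)e$, the matrix $A$ is stochastic. Also $1\le e'y_k\le1/\xi$, so the bounds of Proposition 2(b) hold. The vector $y=\sum_k\mu_ky_k$ satisfies
$$\tilde P'y=W'y+\sum_j\mu_jz_j=y ,$$
so $\mu'b/\mu't$ is the stationary reward ratio of $\tilde P$. The proof of Proposition 2(a) is unchanged.

Propositions 4 and 5 use only that $A$, $b$ and $t$ are affine on a compact convex set and satisfy the properties in Proposition 2(b). The proof of Theorem 1 therefore applies with $\mathcal V$ in place of $\mathcal Y$. $\square$

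**Proof of Corollary 2.** Form the disjoint union of the two chains, and start in each with probability $1/2$ according to its initial distribution. Each shared factor $z$ becomes the two factors $(z,0)$ and $(0,z)$. These $2j$ factors range over a linear image of a compact convex set, and all other factors remain independent.

Let $r^1$ and $r^2$ be the original reward vectors. Assign rewards $2e+r^1$ in the first chain and $2e-r^2$ in the second. These lie in $[1,3]$, and the value of the union is
$$\frac{2}{1-\alpha}+\frac{f_1-f_2}{2}\le\frac{3}{1-\alpha}.$$
Theorem 1 finds its minimum and maximum to additive error $3\epsilon/(1-\alpha)$. Multiplying by two gives the claim. $\square$
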